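\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Compatibility of Unfairness Measures in Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edge loads of an optimal flow can be realized by many route assignments, and loaded, average, and user equilibrium (UE) unfairness may favor different ones. We ask whether one assignment is nearly the fairest under all three measures. We consider positive standard latency functions of steepness at most $\gamma$ and keep the edge loads of each commodity fixed; for one commodity with strictly convex edge costs, this allows every optimal flow. We show that some assignment is within a factor of $2$ of the minimum of all three measures at once, and we find the best factor for every $\gamma$. We also determine the exact worst-case loss in each measure when another is minimized first. Giving priority to average unfairness costs a factor of at most $3\gamma/(\gamma+2)<3$ in the other two, whereas giving priority to UE unfairness can cost $(2\gamma+1)/3$. These results follow from a characterization of when a lower bound on the path lengths of one decomposition and an upper bound on those of another can be combined. Its boundary is piecewise linear, with slopes of the form $(q+1)/q$ and $q/(q+1)$ for integers $q\ge1$.
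\end{abstract}

\section{Introduction}
A planner who has computed the optimal edge loads of a routing game must still decide which user takes which route. This decision does not affect the total latency, but it does affect fairness. In two Pigou networks connected in series, one optimal flow is perfectly fair, while another gives some users twice the latency of others \cite{basu,su}. The planner would therefore like to choose the fairest optimal flow.

The difficulty is that there are several measures of unfairness. Su et al.\ \cite{su} introduce \emph{average unfairness} and compare its value at a given flow with the \emph{loaded} and \emph{user equilibrium (UE)} unfairness of Jahn et al.\ \cite{jahn}. As objectives, the three measures ask for different things. Once the edge loads are fixed, average unfairness asks that the fastest used route be slow, UE unfairness asks that the slowest used route be fast, and loaded unfairness asks that their ratio be small. This leads to our question: \textit{Is there an optimal flow that is nearly the fairest under all three measures?}

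Known bounds \cite{correa,roughgarden,su} limit the disagreement to the steepness $\gamma$ of the latency functions, which grows without bound with their degree. We show that it is limited by an absolute constant, and we compute it exactly. Throughout, latency functions are positive and standard (Assumption~\ref{ass}), and we compare flows in which each commodity has the same edge loads. For a single commodity with strictly convex edge costs, these are all the optimal flows.

Our contributions are the following.
\begin{enumerate}
\item We prove that one optimal flow minimizes all three measures up to a factor $\sigma(\gamma)<2$. The factor is given by an explicit formula, is tight for every $\gamma>1$, and tends to $2$ (Theorem~\ref{thm:simul}).
\item For all six ordered pairs of measures and every $\gamma>1$, we find the exact worst-case loss in the second measure when the first has priority (Theorem~\ref{thm:table}). This loss is below $3$ if average or loaded unfairness has priority, and linear in $\gamma$ if UE unfairness does.
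\item Both results rest on a theorem about path decompositions (Theorem~\ref{thm:window}). Normalize the path lengths of an optimal flow to $[0,1]$. Suppose that one decomposition uses only paths of length at least $m$, and another only paths of length at most $M>m$. We determine exactly which intervals are then guaranteed to contain all path lengths of a single decomposition. For acyclic flows with arbitrary nonnegative lengths, $[m,M+2m]$ always works, and the coefficient $2$ is optimal (Proposition~\ref{prop:integral}).
\end{enumerate}

\subsection{Related Work}
\textbf{Unfairness of optimal flows.}
Roughgarden \cite{roughgarden}, Correa et al.\ \cite{correa}, and Su et al.\ \cite{su} show that the worst-case UE, loaded, and average unfairness of an optimal flow, respectively, equal $\gamma$. These results concern the least fair optimal flow. Remarks 1 and 2 of \cite{su} point out that one may instead seek the fairest, and they are the starting point of this paper. Our normalization uses the comparison between latency and marginal cost from \cite{roughgarden,correa}.

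The dependence of unfairness on the path decomposition is noted in \cite{correa} and studied by Basu et al.\ \cite{basu}, who show that it is NP-hard to decide whether an optimal flow has a decomposition with a prescribed bound on loaded unfairness. Jalota et al.\ \cite{jalota} observe that different measures may prefer different decompositions, and they work mainly with a measure that does not depend on the decomposition. We know of no earlier bound on this disagreement that is independent of both the network and $\gamma$.

\textbf{Rearrangement and linking theorems.}
When the network is a series of bundles of parallel edges, choosing a decomposition amounts to permuting the entries within each column of a matrix. Minimizing the largest row sum and maximizing the smallest are classical problems in scheduling and in the theory of joint mixability \cite{coffman,haus,wang}. Exchanging the tails of two paths, which we use throughout, is the network version of the basic step of the rearrangement algorithm \cite{puccetti}. Our question has the same form as the theorems of Mendelsohn and Dulmage \cite{md} and Pym \cite{pym}, which merge two matchings or linkages that each satisfy a one-sided requirement. For path lengths an exact merger is impossible, and Theorem~\ref{thm:window} determines how much must be given up.

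\section{Preliminaries}
We follow the notation of \cite{su} and write $z^+=\max\{z,0\}$.

\subsection{The Model}
An instance $(G,r,\ell)$ consists of a finite directed network, in which parallel edges are allowed, commodities $i=1,\dots,k$ with terminals $s_i\ne t_i$ and rates $r_i>0$, and a latency function $\ell_e$ for each edge. A feasible flow $f$ divides each rate $r_i$ among the simple $s_i$-$t_i$ paths. A path $P$ is \emph{used} if $f_P>0$. We write $f_e$ for the load of edge $e$ and $\ell_P(f)=\sum_{e\in P}\ell_e(f_e)$ for the latency of $P$. The total latency of commodity $i$ is $C_i(f)$, and a flow is \emph{optimal} if it minimizes $\sum_iC_i(f)$. Fix a real number $\gamma>1$.

\begin{assumption}\label{ass}
Each $\ell_e$ is continuous and nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$. It is \emph{standard}: the edge cost $z\ell_e(z)$ is convex and differentiable, with derivative $\hat\ell_e$. Its \emph{steepness} is at most $\gamma$: $\hat\ell_e(z)\le\gamma\ell_e(z)$ for $z>0$.
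\end{assumption}

Nonzero polynomials with nonnegative coefficients and degree at most $\gamma-1$ satisfy the assumption. Monotonicity gives $\hat\ell_e\ge\ell_e$. By convexity, a feasible flow $f$ is optimal if and only if every used path is a shortest path for its commodity under the marginal costs $\hat\ell_e(f_e)$.

\subsection{Unfairness and Loss}
Let $\ell_i^{\min}(f)$ and $\ell_i^{\max}(f)$ be the smallest and largest latencies of a path used by commodity $i$. Let $\ell_i^{NE}$ be the latency of commodity $i$ in a Nash flow, that is, a flow that uses only minimum-latency paths. The loaded, average, and UE unfairness of $f$ are
\[
U^L(f)=\max_i\frac{\ell_i^{\max}(f)}{\ell_i^{\min}(f)},\qquad
U^A(f)=\max_i\frac{C_i(f)}{r_i\,\ell_i^{\min}(f)},\qquad
U^{UE}(f)=\max_i\frac{\ell_i^{\max}(f)}{\ell_i^{NE}}.
\]

\begin{definition}[Reassignment and loss]
A \emph{reassignment} of an optimal flow $f^\star$ is a feasible flow in which every commodity puts the same load on every edge as in $f^\star$. For $X\in\{L,A,UE\}$, let $u^X$ be the minimum of $U^X$ over all reassignments. The \emph{loss} of a reassignment $f$ in measure $X$ is $\Lambda^X(f)=U^X(f)/u^X$.
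\end{definition}

All reassignments are optimal and share their edge latencies and costs $C_i$. Their unfairness thus depends only on the sets of used paths, so the minima exist. If $k=1$ and the edge costs are strictly convex, the optimal edge loads are unique, and every optimal flow is a reassignment of $f^\star$.

\subsection{Timed Networks}
The following object records what we need to know about one commodity of an optimal flow.

\begin{definition}[Timed network]
A \emph{timed network} is a finite acyclic network with an $s$-$t$ edge flow $\phi$ that is positive on every edge, a \emph{clock} $p:V\to[0,1]$ with $p(s)=0$ and $p(t)=1$, and \emph{lengths} satisfying
\[
0\le x_e\le p(v)-p(u)\qquad\text{for each edge }e=(u,v).
\]
A \emph{decomposition} is an $s$-$t$ path flow with edge loads $\phi$. A \emph{window} $[a,b]$ is \emph{attainable} if some decomposition uses only paths $P$ whose length $x(P)=\sum_{e\in P}x_e$ lies in $[a,b]$.
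\end{definition}

All path lengths lie in $[0,1]$. Let $m^*$ be the largest $m$ for which $[m,1]$ is attainable, and $M^*$ the smallest $M$ for which $[0,M]$ is attainable. All decompositions have the same mean length, so $m^*\le M^*$. The \emph{mirror} of a timed network has lengths $p(v)-p(u)-x_e$, and hence path lengths $1-x(P)$. Lengths are converted to latencies by
\[
\lambda(z)=1+(\gamma-1)z.
\]

\begin{lemma}\label{lem:dict}
\begin{enumerate}
\item Under Assumption~\ref{ass}, the edge loads of each commodity in an optimal flow form a timed network in which the latency of a path $P$ is a fixed positive multiple of $\lambda(x(P))$.
\item Given a timed network and $\delta>0$, there is a single-commodity instance on it, with latency functions $A_e+B_ez^{\gamma-1}$, $A_e\ge0$, $B_e>0$, whose optimal flows are exactly the decompositions. In these flows, path $P$ has latency $\lambda(x(P))+\delta$.
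\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, evaluate all functions at the optimal loads. Let $D$ be the marginal-cost distance from $s_i$ to $t_i$, and let $Dp(v)$ be the distance from $s_i$ to $v$. An edge $e=(u,v)$ used by commodity $i$ lies on a shortest path, so $p(v)-p(u)=\hat\ell_e/D>0$. These edges therefore form an acyclic network. Put
\[
x_e=\frac{\gamma\ell_e-\hat\ell_e}{(\gamma-1)D}.
\]
Since $\ell_e\le\hat\ell_e\le\gamma\ell_e$, we have $0\le x_e\le p(v)-p(u)$. Summing along a path gives $\ell_P=(D/\gamma)\lambda(x(P))$.

For the second part, use a topological order to choose $\psi:V\to[0,\delta]$ that increases strictly along edges, with $\psi(s)=0$ and $\psi(t)=\delta$. Let $\Delta_e>x_e$ be the increase of $p+\psi$ along $e$, take the value of $\phi$ as the rate, and set
\[
\ell_e(z)=\gamma x_e+(\Delta_e-x_e)(z/\phi_e)^{\gamma-1}.
\]
Then $\hat\ell_e(\phi_e)=\gamma\Delta_e$, so all $s$-$t$ paths have the same marginal cost. Thus $\phi$ is optimal, and it is the only optimal edge flow by strict convexity. Finally, $\ell_e(\phi_e)=\Delta_e+(\gamma-1)x_e$.
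\end{proof}

\section{Two-Sided Bounds on Path Lengths}
\subsection{Attainable Windows}
In this section, we determine which windows are guaranteed by two one-sided bounds. Let
\[
\Theta=\Bigl\{\frac{q+1}{q},\ \frac{q}{q+1}\ :\ q=1,2,\dots\Bigr\}.
\]
Consider numbers $0\le a\le m\le M\le\min\{b,1\}$. We say that $\theta\in\Theta$ \emph{obstructs} $(a,m,M,b)$ if
\begin{equation}\label{eq:obs}
b-M<\theta a\qquad\text{and}\qquad\theta(m-a)<1-b.
\end{equation}
Equivalently, $b<B_\theta(a)$, where $B_\theta(a)=\min\{M+\theta a,\ 1-\theta(m-a)\}$. Mirroring replaces $(a,m,M,b)$ by $(1-b,1-M,1-m,1-a)$, and $\theta$ obstructs the former if and only if $1/\theta$ obstructs the latter.

\begin{theorem}\label{thm:window}
Let $0\le a\le m\le M\le\min\{b,1\}$.
\begin{enumerate}
\item If no $\theta\in\Theta$ obstructs $(a,m,M,b)$, then $[a,b]$ is attainable in every timed network in which $[m,1]$ and $[0,M]$ are attainable.
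\item If some $\theta\in\Theta$ obstructs $(a,m,M,b)$ and $m<M$, then there is a timed network with $m^*=m$ and $M^*=M$ in which $[a,b]$ is not attainable.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part is immediate if $b\ge1$. Otherwise, by mirroring we may assume $M\le1-m$, and the claim follows from Lemmas~\ref{lem:merge} and~\ref{lem:ref} below.

For the second part, by mirroring we may assume $\theta>1$. The first inequality in \eqref{eq:obs} gives $a>0$, so there is $c\in[0,a)$ with $B_\theta(c)>b\ge M$. Apply Lemma~\ref{lem:gadget} below.
\end{proof}

The condition $m<M$ in the second part is needed: if $m^*=M^*$, this number is the mean length, and some decomposition uses only paths of that length.

We first give a general criterion for merging two decompositions $g$ and $h$ of the same timed network. A \emph{segment} of a decomposition is a subpath of a used path, possibly a single vertex. For a function $\rho:V\to\mathbb R$, define
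\begin{align*}
\underline\rho(v)&=\min\{\rho(u)+x(Q): u\in V,\ Q\text{ is a segment of $g$ from $u$ to $v$}\},\\
\overline\rho(v)&=\max\{\rho(u)+x(P): u\in V,\ P\text{ is a segment of $h$ from $u$ to $v$}\}.
\end{align*}
We call $\rho$ a \emph{reference function} for $[a,b]$ if
\begin{equation}\label{eq:ref}
\rho(s)=0,\qquad \underline\rho(t)\ge a,\qquad\overline\rho(t)\le b,\qquad
\overline\rho(v)-\underline\rho(v)\le b-a\quad\text{for all }v.
\end{equation}

\begin{lemma}\label{lem:merge}
If $g$ and $h$ have a reference function for $[a,b]$, then $[a,b]$ is attainable.
\end{lemma}
\begin{proof}
\emph{Reduction to unit paths.} Consider the pairs of nonnegative path flows that have equal edge loads and are supported on the paths used by $g$ and $h$, respectively. They form a rational polyhedral cone, so $(g,h)$ is a nonnegative combination of nonzero integral pairs. Each such pair inherits \eqref{eq:ref} on the subnetwork that it uses, and the decompositions obtained for the pairs can be combined with the same coefficients. We may thus assume that $g$ and $h$ are integral. After replacing each edge $e$ by $\phi_e$ copies, both are partitions of the edges into $n$ paths.

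\emph{A sweep through the network.} Call the paths of $g$ \emph{wires}, and give each wire a marker, initially at $s$. Process the vertices $v\ne s$ in topological order. First, for each wire through $v$, \emph{advance} its marker along one edge to $v$. If $v\ne t$, each path of $h$ through $v$ arrives on one wire and leaves on one wire, which defines a permutation of the wires through $v$. Write it as a sequence of transpositions, called \emph{exchanges}. If one traveler starts on each wire and the travelers switch wires at every exchange, they follow the paths of $h$.

Each wire $i$ carries numbers $\alpha_i\le\beta_i$, initially $0$. An advance along $e$ adds $x_e$ to both. An exchange of wires $i$ and $j$ at $v$ replaces their numbers by
\begin{equation}\label{eq:update}
\begin{aligned}
\alpha_i'&=\min\{\alpha_i,\rho(v)\},&\qquad\beta_i'&=\max\{\beta_j,\rho(v)\},\\
\alpha_j'&=\min\{\alpha_j,\rho(v)\},&\beta_j'&=\max\{\beta_i,\rho(v)\}.
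\end{aligned}
\end{equation}
So $\alpha$ stays with the wire and $\beta$ moves with the traveler. Each equals the value of $\rho$ at the vertex where it was last reset, plus the length of a segment of $g$ or $h$, respectively. Hence, when marker $i$ is at $v$,
\begin{equation}\label{eq:sandwich}
\underline\rho(v)\le\alpha_i\le\beta_i\le\overline\rho(v).
\end{equation}
In particular, $\beta_i-\alpha_i\le W:=b-a$.

A \emph{partial routing} gives each wire $i$ a probability distribution $\pi_i$ on paths from $s$ to its marker, such that $\sum_i\pi_i$ puts load $1$ on each edge already passed by a marker and load $0$ on the others. At each stage, the partial routings form a convex set.

\emph{Claim.} At each stage, for every choice of closed intervals $I_i\supseteq[\alpha_i,\beta_i]$ of length $W$, there is a partial routing in which each $\pi_i$ uses only paths with length in $I_i$.

The claim holds initially. After an advance of wire $i$ along $e$, apply the previous stage with $I_i-x_e$ in place of $I_i$, and append $e$.

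Now consider an exchange of $i$ and $j$ at $v$. Let $I_i=[y,y+W]$ and $I_j=[y',y'+W]$ be intervals chosen after the exchange, where $y\le y'$ by symmetry. Both contain $\rho(v)$, so they overlap. By \eqref{eq:update}, the numbers before the exchange satisfy
\[
[\alpha_j,\beta_j]\subseteq[y',y+W]=I_i\cap I_j,\qquad
[\alpha_i,\beta_i]\subseteq[y,y'+W]=I_i\cup I_j.
\]
Since $\beta_i-\alpha_i\le W$, there is a closed interval $J$ of length $W$ with $[\alpha_i,\beta_i]\subseteq J\subseteq I_i\cup I_j$. Apply the previous stage twice, keeping the intervals of all other wires. Let $\pi^0$ be obtained by giving wires $(i,j)$ the intervals $(J,I_i)$, and $\pi^1$ by giving them $(J,I_j)$.

For $\tau\in[0,1]$, let $\pi^\tau=(1-\tau)\pi^0+\tau\pi^1$. The measure $\pi_i^\tau+\pi_j^\tau$ has mass $2$ and uses only $s$-$v$ paths with length in $I_i\cup I_j$. Let $F_-(\tau)$ be its mass on lengths below $y'$, and $F_+(\tau)$ its mass on lengths above $y+W$. Then
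\[
F_+(0)\le1,\qquad F_-(1)\le1,\qquad F_-(\tau)+F_+(\tau)\le2,
\]
where the last inequality holds because the intervals overlap. The closed sets $\{F_+\le1\}$ and $\{F_-\le1\}$ are therefore nonempty and cover $[0,1]$, so they have a common point $\tau$. For this $\tau$, give wire $i$ the mass below $y'$ and wire $j$ the mass above $y+W$. The remaining mass lies in $I_i\cap I_j$; divide it so that each wire has mass $1$. The edge loads are unchanged, and the claim follows.

At the end, all markers are at $t$. By \eqref{eq:ref} and \eqref{eq:sandwich}, we may take $I_i=[a,b]$ for every $i$. Then $\sum_i\pi_i$ is the required decomposition.
\end{proof}

\begin{lemma}\label{lem:ref}
Suppose that $M\le1-m$ and no $\theta\in\Theta$ obstructs $(a,m,M,b)$. If $g$ attains $[m,1]$ and $h$ attains $[0,M]$, then they have a reference function for $[a,b]$.
\end{lemma}
\begin{proof}
Put $\eta=b-a-M$ and $\zeta=1-m-M\ge0$. That $(q+1)/q$ does not obstruct means that $q\eta\ge a$ or $q\eta+m-q\zeta\ge a$. Together with $m\ge a$, this gives
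\begin{equation}\label{eq:stairs}
q\eta+(m-q\zeta)^+\ge a\qquad\text{for all integers }q\ge0.
\end{equation}
Letting $q\to\infty$ shows that $\eta\ge0$. For $z\ge0$, define
\[
R(z)=\min\Bigl\{a,\ \inf_{q=0,1,2,\dots}\bigl(q\eta+(z-q\zeta)^+\bigr)\Bigr\},
\]
and let $\rho(v)=R(p(v))$. Then $\rho(s)=0$. The function $R$ is nondecreasing and $1$-Lipschitz, and replacing $q$ by $q+1$ shows that $R(z+\zeta)\le R(z)+\eta$. Therefore
\begin{equation}\label{eq:R1}
R(z')-R(z)\le\eta+(z'-z-\zeta)^+\qquad\text{for all }z,z'\ge0.
\end{equation}
Since $(z-q\zeta)^++(m-z)^+\ge(m-q\zeta)^+$, inequality \eqref{eq:stairs} also gives
\begin{equation}\label{eq:R2}
R(z)+(m-z)^+\ge a.
\end{equation}

Let $Q$ be a segment of $g$ from $u$ to $v$, and $P$ a segment of $h$ from $u'$ to $v$. The rest of a used path containing $Q$ has length at most $p(u)+1-p(v)$. Thus
\[
x(Q)\ge\bigl(m-1+p(v)-p(u)\bigr)^+,\qquad x(P)\le\min\{M,\ p(v)-p(u')\},
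\]
and so
\[
x(P)-x(Q)\le\min\{M,\ 1-m-p(u')+p(u)\}=M-\bigl(p(u')-p(u)-\zeta\bigr)^+.
\]
Adding \eqref{eq:R1} with $z'=p(u')$ and $z=p(u)$ yields $\overline\rho(v)-\underline\rho(v)\le M+\eta=b-a$. For $v=t$, we get $\rho(u)+x(Q)\ge a$ from \eqref{eq:R2}, and $\rho(u')+x(P)\le a+M\le b$.
\end{proof}

We turn to the lower bound and begin with the case $\theta=2$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,thick,v/.style={circle,draw,minimum size=0.65cm,inner sep=1pt}]
\node[v] (s) at (0,0) {$s$};
\node[v] (t) at (10,0) {$t$};
\node[v] (u) at (2.5,2.3) {$u_1$};
\node[v] (a) at (5,1) {$v_1$};
\node[v] (b) at (5,-1) {$v_1'$};
\node[v] (w) at (7.5,-2.3) {$u_1'$};
\draw (s) to[bend left=25] node[above left] {$m$} (u);
\draw (s) to[bend right=10] node[below right,pos=0.7] {$0$} (u);
\draw (u) -- node[above right] {$0$} (a);
\draw (s) -- node[above,pos=0.65] {$c$} (a);
\draw (a) -- node[right] {$M$} (b);
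\draw (a) -- node[above] {$0$} (t);
\draw (s) -- node[below] {$0$} (b);
\draw (b) -- node[below,pos=0.35] {$c$} (t);
\draw (b) -- node[below left] {$0$} (w);
\draw (w) to[bend left=10] node[above left,pos=0.3] {$0$} (t);
\draw (w) to[bend right=25] node[below right] {$m$} (t);
\draw[dashed] (u) to[bend left=22] node[above right] {drain} (t);
\draw[dashed] (s) to[bend right=22] node[below left] {drain} (w);
\end{tikzpicture}
\caption{The network $N_2(c)$ when $M+2m\le1$. Labels are lengths.}
\label{fig:gadget}
\end{figure}

\begin{example}
In Fig.~\ref{fig:gadget}, the five edges among $s,v_1,v_1',t$ each carry one unit. A decomposition whose paths are all longer than $c$ cannot combine an edge of length $c$ with an edge of length $0$ into a two-edge path. It must therefore use the path with edge lengths $c,M,c$. The rest of the network, described in the next proof, ensures that $[m,1]$ and $[0,M]$ are both attainable.
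\end{example}

\begin{lemma}\label{lem:gadget}
Let $\theta=(q+1)/q$ and $0\le c\le m<M\le1$, with $B_\theta(c)\ge M$. There is a timed network $N_\theta(c)$ with $m^*=m$ and $M^*=M$ that has the following properties.
\begin{enumerate}
\item The windows $[m,B_\theta(c)]$ and $[c,M]$ are attainable.
\item Every decomposition uses a path of length $c$ or a path of length $B_\theta(c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Let $w=\min\{m,(1-M)/\theta\}$ and $d=w-(m-c)$. Then $M+\theta d=B_\theta(c)$, so $0\le d\le w$. Put $w_i=iw/q$ and $d_i=id/q$, and choose an integer $n\ge2$ with $m+w/n\le M$. We write $(x;\phi)$ for an edge of length $x$ and load $\phi$.

For $i=1,\dots,q$, \emph{left port} $i$ has vertices $u_i,v_i$ and the following edges:
\begin{itemize}
\item two edges $(0;1)$ and $(w_i;n)$ from $s$ to $u_i$, and an edge $(0;1)$ from $u_i$ to $v_i$;
\item a \emph{marked} edge $(d_i;1)$ from $s$ to $v_i$;
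\item a \emph{drain} from $u_i$ to $t$, made of $n$ stages in series, each with two parallel edges $(w_i/n;1)$ and $(0;n-1)$, followed by one edge $(m-w_i;n)$.
\end{itemize}
A similar series of stages appears in \cite[Section 7.1]{basu}. \emph{Right port} $j$ is a copy of left port $j$ with all edges reversed and $s,t$ interchanged; we denote the copies of $u_j,v_j$ by $u_j',v_j'$. Set $v_0=s$ and $v_0'=t$. For $0\le i,j\le q$, join $v_i$ to $v_j'$ by a \emph{short bridge} $(m-w;1)$ if $i+j=q$, and by a \emph{long bridge} $(M;1)$ if $i+j=q+1$. There are $2q+1$ bridges. Each port meets one bridge of each kind, so flow is conserved. The network is acyclic.

In left port $i$, set $p(u_i)=p(v_i)=w_i$, and let $p$ increase by $w_i/n$ at each stage of the drain. In the right ports, use $1$ minus these values. The clock increases by $1-2w_i\ge m-w_i$ along the remaining edge of a drain, because $m+w\le1$. It increases by $1-w\ge m-w$ along a short bridge, and by $1-\theta w\ge M$ along a long bridge. The other edges satisfy the clock condition since $d_i\le w_i$. Thus this is a timed network.

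\emph{Two decompositions.} We describe the left ports. The right ports are treated symmetrically, and the pieces are joined along the bridges.

In the first decomposition, the unit that reaches $u_i$ on the edge $(0;1)$ takes every edge $(w_i/n;1)$ of the drain, and $n-1$ of the other units take the edges $(0;n-1)$. These paths have length $m$. The last unit reaches $v_i$ with length $w_i$ and takes the short bridge, while the unit on the marked edge takes the long bridge. Paths through short bridges have length $w_i+(m-w)+w_j=m$. Paths through long bridges have length $d_i+M+d_j=B_\theta(c)$.

In the second decomposition, the $n$ units on the edge $(w_i;n)$ enter the drain, and each takes exactly one edge $(w_i/n;1)$. These paths have length $m+w_i/n\le M$. The remaining unit reaches $v_i$ with length $0$ and takes the long bridge, while the unit on the marked edge takes the short bridge. Paths through long bridges have length $M$. Paths through short bridges have length $d+m-w=c$.

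This proves the first property. Every path through the bridge from $v_q$ to $t$ has length at most $m$, and every path through a long bridge has length at least $M$. Hence $m^*=m$ and $M^*=M$.

\emph{The obstruction.} Suppose that a decomposition uses no path of length $c$ or $B_\theta(c)$. Every path with a marked edge crosses a bridge. A path with two marked edges has length $c$ or $B_\theta(c)$. A path with a marked edge that crosses one of the two bridges with $i=0$ or $j=0$ has length $c$. Thus the $2q$ units on marked edges are carried by paths that have one marked edge each and cross the other $2q-1$ bridges. These bridges carry only $2q-1$ units, a contradiction.
\end{proof}

\subsection{Arbitrary Lengths and Indivisible Users}
The mixing step in Lemma~\ref{lem:merge} divides users. For the slope $\theta=2$ there is a direct argument that needs neither divisibility nor a clock.

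\begin{proposition}\label{prop:integral}
Consider an acyclic $s$-$t$ flow with nonnegative edge lengths. If a decomposition $g$ uses only paths of length at least $m\ge0$, and a decomposition $h$ uses only paths of length at most $M$, then some decomposition uses only paths with length in $[m,M+2m]$. It can be chosen integral if $g$ and $h$ are integral. For $0<m<M$, the bound $M+2m$ cannot be lowered.
\end{proposition}
\begin{proof}
As in Lemma~\ref{lem:merge}, we may assume that $g$ and $h$ partition the edges into paths. Among all partitions into $s$-$t$ paths of length at least $m$, choose one that shares the most pairs of consecutive edges with $h$. A \emph{break} of one of its paths $P$ is an inner vertex at which the pair of consecutive edges $(e,e')$ is not shared with $h$.

Suppose that the parts of $P$ before and after a break both have length at least $m$. Exchange tails at this vertex with the path that contains the successor of $e$ in $h$. Both new paths have length at least $m$, no shared pair is lost, and one is gained. This is impossible, so one of the two parts is shorter than $m$ at every break.

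Let $u$ be the last break of $P$ preceded by length less than $m$, or $s$ if there is none. Let $u'$ be the next break, or $t$ if there is none. The parts before $u$ and after $u'$ each have length at most $m$, and the part between them is a segment of $h$. Hence $x(P)\le M+2m$.

For tightness, scale so that $M+2m\le1$ and apply Theorem~\ref{thm:window} with $a=m$ and $\theta=2$.
\end{proof}

\section{Fairest Optimal Flows}
We now return to unfairness. Commodities can be reassigned independently, and each measure is a maximum over commodities. A bound on the loss of every commodity is therefore a bound on the loss of the flow, so it suffices to prove upper bounds for one commodity. By Lemma~\ref{lem:dict}, a decomposition with shortest length $a$ and longest length $b$ has
\begin{equation}\label{eq:loss}
\Lambda^A=\frac{\lambda(m^*)}{\lambda(a)},\qquad
\Lambda^{UE}=\frac{\lambda(b)}{\lambda(M^*)},\qquad
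\Lambda^L=\frac{\Lambda^A\Lambda^{UE}}{\Pi},
\end{equation}
where $\Pi\ge1$ is the minimum of $\Lambda^A\Lambda^{UE}$ over all decompositions. The last identity holds because $U^L=\lambda(b)/\lambda(a)$ is a fixed multiple of $\Lambda^A\Lambda^{UE}$. For lower bounds, we construct timed networks and apply the second part of Lemma~\ref{lem:dict} with $\delta\to0$.

Given $m\in[0,1]$, call a pair $(a,b)$ with $0\le a\le m\le b$ \emph{safe} if no $\theta\in\Theta$ obstructs $(a,m,m,b)$. Every such pair with $a=0$ or $b\ge1$ is safe.

\begin{lemma}\label{lem:safe}
If $(a,b)$ is safe for $m=m^*$, then some decomposition has $\Lambda^A\le\lambda(m)/\lambda(a)$ and $\Lambda^{UE}\le\lambda(b)/\lambda(m)$.
\end{lemma}
\begin{proof}
Let $b'=b+M^*-m$. By \eqref{eq:obs}, any $\theta$ that obstructs $(a,m,M^*,b')$ also obstructs $(a,m,m,b)$. Thus $[a,b']$ is attainable by Theorem~\ref{thm:window}. Moreover, $\lambda(b')/\lambda(M^*)$ is obtained from $\lambda(b)/\lambda(m)\ge1$ by adding the same nonnegative number to the numerator and denominator, so it is no larger.
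\end{proof}

\subsection{Simultaneous Minimization}
For $\theta\in[1/2,2]$, let $\sigma_\theta$ be the positive solution of
\begin{equation}\label{eq:sigma}
\sigma-\frac{\theta}{\sigma}=\frac{\gamma-\theta^2}{\gamma+\theta},
\end{equation}
and define $\sigma(\gamma)=\sup_{\theta\in\Theta}\sigma_\theta$. The left side of \eqref{eq:sigma} increases with $\sigma$, and evaluating it at $1$ and $2$ shows that $1<\sigma_\theta<2$. By continuity on $[1/2,2]$, we have $\sigma(\gamma)<2$. Taking $\theta=2$ shows that $\sigma(\gamma)\to2$ as $\gamma\to\infty$.

\begin{theorem}\label{thm:simul}
Under Assumption~\ref{ass}, every optimal flow has a reassignment $f$ with
\[
\max\{\Lambda^L(f),\Lambda^A(f),\Lambda^{UE}(f)\}\le\sigma(\gamma)<2.
\]
No factor smaller than $\sigma(\gamma)$ is possible, even for average and UE unfairness alone, over all optimal flows of single-commodity instances with latency functions $A_e+B_ez^{\gamma-1}$.
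\end{theorem}
\begin{proof}
Let $\sigma=\sigma(\gamma)$, $m=m^*$, and $\nu=\lambda(m)$. Define $a$ and $b$ by $\lambda(a)=\max\{1,\nu/\sigma\}$ and $\lambda(b)=\sigma\nu$. We claim that $(a,b)$ is safe. This is clear if $a=0$. Otherwise, writing $y=\sigma-\theta/\sigma$, the inequalities \eqref{eq:obs} with $M=m$ are equivalent to
\begin{equation}\label{eq:y}
\theta<\nu(1-y)\qquad\text{and}\qquad\nu(y+\theta)<\gamma.
\end{equation}
They imply $\theta\nu(y+\theta)<\theta\gamma<\gamma\nu(1-y)$, and hence $y<(\gamma-\theta^2)/(\gamma+\theta)$. This contradicts $\sigma\ge\sigma_\theta$.

Lemma~\ref{lem:safe} now gives a decomposition with $\Lambda^A,\Lambda^{UE}\le\sigma$. If $\Pi\ge\sigma$, it also has $\Lambda^L\le\sigma$ by \eqref{eq:loss}. If $\Pi<\sigma$, take instead a minimizer of $U^L$, for which $\Lambda^L=1$ and $\Lambda^A,\Lambda^{UE}\le\Pi<\sigma$.

For tightness, fix $\theta\in\Theta$ and $1<\sigma<\sigma_\theta$. Put $M=1/(1+\theta)$ and $\nu=\lambda(M)=(\gamma+\theta)/(1+\theta)$. For this $\nu$, both inequalities in \eqref{eq:y} are equivalent to $y<(\gamma-\theta^2)/(\gamma+\theta)$, so both hold. Define $a<M<b$ by $\lambda(a)=\nu/\sigma$ and $\lambda(b)=\sigma\nu$. Then $0<b-M<\theta a$ and $\theta(M-a)<1-b$. Thus $a>0$, and $\theta$ obstructs $(a,m,M,b)$ for every $m\in(a,M)$. In the network given by Theorem~\ref{thm:window}, every decomposition has $\Lambda^A>\lambda(m)/\lambda(a)$ or $\Lambda^{UE}>\sigma$. The first bound tends to $\sigma$ as $m\to M$.
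\end{proof}

\subsection{Comparisons}
A planner may instead minimize one measure exactly and use another to break ties. For distinct $X,Y\in\{L,A,UE\}$, define
\[
K(X,Y)=\sup\ \min\{\Lambda^Y(f): f\text{ is a reassignment of }f^\star,\ \Lambda^X(f)=1\},
\]
where the supremum is over all instances satisfying Assumption~\ref{ass} and all their optimal flows $f^\star$. For integers $q\ge1$, let
\[
\mu_q=\frac{q}{2q+1},\qquad\nu_q=\lambda(\mu_q)=\frac{q\gamma+q+1}{2q+1},\qquad
\kappa_q=\min\Bigl\{\nu_q,\frac{\gamma}{\nu_q}\Bigr\},\qquad\kappa(\gamma)=\sup_{q\ge1}\kappa_q.
\]
For $\gamma\ge4$ we have $\nu_1\ge\sqrt\gamma$, so $\kappa(\gamma)=3\gamma/(\gamma+2)$. For $\gamma<4$ we have $\kappa(\gamma)\le\sqrt\gamma<2$.

\begin{theorem}\label{thm:table}
For every $\gamma>1$, the following hold.
\begin{enumerate}
\item $K(A,UE)=K(A,L)=3\gamma/(\gamma+2)$.
\item $K(UE,A)=K(UE,L)=(2\gamma+1)/3$.
\item $K(L,A)=K(L,UE)=\kappa(\gamma)$.
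\end{enumerate}
In each case, one reassignment meets both upper bounds. The lower bounds are approached by single-commodity instances with latency functions $A_e+B_ez^{\gamma-1}$ and unique optimal edge loads.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Let $m=m^*$. Since $\Theta\subseteq[1/2,2]$, the pairs $(m,\min\{3m,1\})$ and $((3m-2)^+,m)$ are safe. By Lemma~\ref{lem:safe}, the first gives a decomposition with
\[
\Lambda^A=1,\qquad\Lambda^{UE}\le\frac{\lambda(\min\{3m,1\})}{\lambda(m)}\le\frac{\gamma}{\lambda(1/3)}=\frac{3\gamma}{\gamma+2},
\]
and the second gives one with
\[
\Lambda^{UE}=1,\qquad\Lambda^A\le\frac{\lambda(m)}{\lambda((3m-2)^+)}\le\lambda(2/3)=\frac{2\gamma+1}{3}.
\]
In both cases the same bound holds for $\Lambda^L$, by \eqref{eq:loss}.

A minimizer of $U^L$ has $\Lambda^A,\Lambda^{UE}\le\Pi$. By Lemma~\ref{lem:safe}, the third upper bound follows once we find a safe pair with ratio $\lambda(b)/\lambda(a)\le\kappa:=\kappa(\gamma)$. If $m\le1/3$, the pairs $(0,m)$ and $(m,3m)$ have ratios at most $\nu_1$ and $\gamma/\nu_1$, so one of them works. If $m\ge1/2$, the pair $(m,1)$ has ratio at most $\gamma/\lambda(1/2)$, which equals $\lim_q\kappa_q$ because $\lambda(1/2)\ge\sqrt\gamma$.

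Otherwise, write $m=(1-\tau)\mu_q+\tau\mu_{q+1}$ with $\tau\in[0,1]$. If $\nu_{q+1}\le\kappa$, use $(0,m)$. If $\gamma/\nu_q\le\kappa$, use $(m,1)$. In the remaining case, the definition of $\kappa$ gives $\gamma/\nu_{q+1}\le\kappa$ and $\nu_q\le\kappa$. Take $a=\tau\mu_{q+1}$ and $b=(1-\tau)\mu_q+\tau$. Then
\[
b-m=\frac{q+2}{q+1}\,a,\qquad1-b=\frac{q+1}{q}\,(m-a).
\]
No element of $\Theta$ lies strictly between these two slopes, so the pair is safe. Finally,
\[
\lambda(b)=(1-\tau)\nu_q+\tau\gamma\le\kappa\bigl((1-\tau)+\tau\nu_{q+1}\bigr)=\kappa\lambda(a).
\]

\emph{Lower bounds.} Fix $q$, and let $\theta=(q+1)/q$, $M=\mu_q$, and $m=M-\epsilon$. We apply Lemma~\ref{lem:dict} with $\delta=\epsilon$, and $o(1)$ refers to $\epsilon\to0$. Since $M+\theta M=1$, we have $B_\theta(c)=M+\theta c$ for $c\in[0,m]$. For a finite nonempty set $S\subseteq[0,m]$, let $N(S)$ consist of the networks $N_\theta(c)$, $c\in S$, connected in parallel. By Lemma~\ref{lem:gadget}, it has $m^*=m$ and $M^*=M$, and the windows $[\min S,M]$ and $[m,M+\theta\max S]$ are attainable. The shortest and longest lengths $a,b$ of any decomposition satisfy
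\begin{equation}\label{eq:force}
c\in S\text{ and }c<a\quad\Longrightarrow\quad b\ge M+\theta c.
\end{equation}

For the first two parts, take $q=1$ and $S=\{m-\epsilon\}$. The window $[m-\epsilon,M]$ shows that $u^L=1+o(1)$. A minimizer of $U^A$ has $a=m$, so $b\ge1-4\epsilon$ by \eqref{eq:force}. Its other two losses are $\gamma/\lambda(1/3)-o(1)$. In the mirror network, $m^*=2/3$ and again $u^L=1+o(1)$. There, a minimizer of $U^{UE}$ has longest length $2/3+\epsilon$ and shortest length at most $4\epsilon$. Its other two losses are $\lambda(2/3)-o(1)$.

For the third part, take any $q$, and let $S$ have gaps of at most $\epsilon$ between consecutive points. The function $\lambda(M+\theta a)/\lambda(a)$ is a ratio of positive affine functions, so it is monotone on $[0,M]$. Its values at the endpoints are $\nu_q$ and $\gamma/\nu_q$. By \eqref{eq:force} and $b\ge M$, it follows that
\begin{equation}\label{eq:ratio}
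a=0\ \text{ or }\ \min S<a\le\max S\quad\Longrightarrow\quad U^L\ge\kappa_q-o(1).
\end{equation}
Fix $\xi\in(1,\kappa_q)$ and let $\epsilon$ be small.

Since $\xi<\nu_q$, there is $c_0\in(0,M)$ with $\lambda(M)=\xi\lambda(c_0)$. Choose $S$ with endpoints $c_0$ and $m$. The window $[c_0,M]$ gives $u^L\le\xi+o(1)$. Every decomposition has $a\le m$, so by \eqref{eq:ratio} every minimizer of $U^L$ has $a\le c_0$. Hence it has $\Lambda^A\ge\xi-o(1)$.

Since $\xi<\gamma/\nu_q$, there is $c_1\in(0,M)$ with $\lambda(M+\theta c_1)=\xi\lambda(M)$. Now choose $S$ with endpoints $0$ and $c_1$. The window $[m,M+\theta c_1]$ gives $u^L\le\xi+o(1)$. By \eqref{eq:ratio}, every minimizer of $U^L$ has $a>c_1$. By \eqref{eq:force}, it has $\Lambda^{UE}\ge\xi-o(1)$. Taking the supremum over $\xi$ and $q$ completes the proof.
\end{proof}

Table~\ref{tab:values} evaluates the two theorems for polynomial latency functions.

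\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& \textbf{All three at once} & \multicolumn{3}{c}{\textbf{Measure with priority}}\\
\cmidrule(lr){3-5}
\textbf{Latency functions} & $\sigma(\gamma)$ & Average & UE & Loaded\\
\midrule
Affine ($\gamma=2$) & $\approx1.19$ & $3/2$ & $5/3$ & $7/5$\\
Quadratic ($\gamma=3$) & $\approx1.32$ & $9/5$ & $7/3$ & $5/3$\\
Quartic ($\gamma=5$) & $\approx1.49$ & $15/7$ & $11/3$ & $15/7$\\
Limit $\gamma\to\infty$ & $2$ & $3$ & $\infty$ & $3$\\
\bottomrule
\end{tabular}
\caption{Worst-case losses given by Theorems~\ref{thm:simul} and~\ref{thm:table}.}
\label{tab:values}
\end{table}

The construction also shows that nearly perfect scores in average and UE unfairness, obtained by different optimal flows, do not imply that any optimal flow is nearly fair in the loaded sense.

\begin{corollary}
For every $\epsilon>0$, there is a single-commodity instance satisfying Assumption~\ref{ass} in which one optimal flow has $U^A\le1+\epsilon$, one has $U^{UE}\le1+\epsilon$, and every optimal flow has $U^L\ge\kappa(\gamma)-\epsilon$.
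\end{corollary}
\begin{proof}
Use $N(S)$ with $\kappa_q$ close to $\kappa(\gamma)$, $m$ close to $M$, and $S$ a fine grid with endpoints $0$ and $m$. Then \eqref{eq:ratio} applies to every optimal flow. The mean length lies in $[m,M]$, which gives the bound on $U^A$. It also gives the bound on $U^{UE}$, since the Nash latency is at least the optimal mean latency.
\end{proof}

Finally, with several commodities, Theorem~\ref{thm:table} does require the edge loads of each commodity to be fixed.

\begin{example}\label{ex:multi}
Take three parallel edges with loads $\epsilon,1,\epsilon$, latencies $1,1+\delta,\gamma$, and a common marginal cost $\gamma$, where $0<\epsilon\ll\delta\ll1$. Functions $A_e+B_ez^{\gamma-1}$ with nonnegative coefficients realize these values, and the loads are then the unique optimal ones. Let two commodities with rates $\epsilon$ and $1+\epsilon$ share these edges. An optimal flow with $U^L<\gamma/(1+\delta)$ must put the small commodity entirely on the third edge. That flow has $U^L=1+\delta$ and $U^A=1+\delta/(1+\epsilon)$. Putting the small commodity on the first edge gives the smaller value $U^A\le1+\gamma\epsilon$. Thus minimizing $U^A$ over all optimal flows loses a factor close to $\gamma$ in $U^L$.
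\end{example}

\section{Conclusion and Future Work}
With the edge loads of each commodity fixed at an optimum, a single route assignment is within a factor of $2$ of the best under loaded, average, and UE unfairness. We found the exact factor for every steepness, as well as the exact cost of giving priority to any one measure. In particular, average unfairness can be minimized at a bounded cost in both older measures, a property that UE unfairness lacks.

Two questions remain. First, Proposition~\ref{prop:integral} covers indivisible users for the slope $2$, but we do not know whether all of Theorem~\ref{thm:window} holds for integral decompositions. Second, Example~\ref{ex:multi} shows that the cost of priority changes when commodities may trade edge loads, and it would be interesting to find the best simultaneous factor in that setting.

\begin{thebibliography}{99}
\bibitem{basu} S.~Basu, G.~Yang, T.~Lianeas, E.~Nikolova, and Y.~Chen. Reconciling selfish routing with social good. arXiv:1707.00208, 2017.
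\bibitem{coffman} E.~G. Coffman and M.~Yannakakis. Permuting elements within columns of a matrix in order to minimize maximum row sum. \emph{Mathematics of Operations Research}, 9(3), 1984.
\bibitem{correa} J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses. Fast, fair, and efficient flows in networks. \emph{Operations Research}, 55(2):215--225, 2007.
\bibitem{haus} U.-U. Haus. Bounding stochastic dependence, complete mixability of matrices, and multidimensional bottleneck assignment problems. arXiv:1407.6475, 2014.
\bibitem{jahn} O.~Jahn, R.~H. M\"ohring, A.~S. Schulz, and N.~E. Stier-Moses. System-optimal routing of traffic flows with user constraints in networks with congestion. \emph{Operations Research}, 53(4), 2005.
\bibitem{jalota} D.~Jalota, K.~Solovey, M.~Tsao, S.~Zoepf, and M.~Pavone. Balancing fairness and efficiency in traffic routing via interpolated traffic assignment. arXiv:2104.00098, 2021.
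\bibitem{md} N.~S. Mendelsohn and A.~L. Dulmage. Some generalizations of the problem of distinct representatives. \emph{Canadian Journal of Mathematics}, 10, 1958.
\bibitem{puccetti} G.~Puccetti and L.~R\"uschendorf. Computation of sharp bounds on the distribution of a function of dependent risks. \emph{Journal of Computational and Applied Mathematics}, 236(7), 2012.
\bibitem{pym} J.~S. Pym. The linking of sets in graphs. \emph{Journal of the London Mathematical Society}, 44, 1969.
\bibitem{roughgarden} T.~Roughgarden. How unfair is optimal routing? In \emph{Proceedings of the 13th ACM-SIAM Symposium on Discrete Algorithms}, 2002.
\bibitem{su} P.-Y. Su, A.~Alanqary, B.~L. Ferguson, M.~Wu, A.~M. Bayen, and S.~Sastry. Average unfairness in routing games. arXiv:2601.16187, 2026.
\bibitem{wang} R.~Wang. Current open questions in complete mixability. arXiv:1411.6190, 2014.
\end{thebibliography}

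\end{document}
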